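\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\Z}{\tilde{\mathbf{Z}}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\D}{\mathcal{D}_0}
\newcommand{\Ld}{\mathcal{L}^\dagger}
\newcommand{\tbar}{\overline{T}}

\title{A Martingale Proof of the Noise Decomposition Theorem\\ for Inter-Phase Interval Variability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ion channels open and close at random, and so a steadily driven nerve cell fires irregularly. For conductance-based Langevin models with a linearly stable limit cycle, Pu and Thomas expressed the variance of the inter-phase interval as a sum over the directed edges of the channel state graph, with an error of second order in the noise variance. We give a short proof of their theorem. The deviation of an interval from its mean is a stopped stochastic integral with one term per edge, so the It\^o isometry decomposes the variance exactly. No equation or expansion for the second moment is needed.

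As in the original, the model lives on a compact domain in the basin of the cycle, and the mean period and the mean--return-time function are assumed to have small-noise expansions. We take the rates to be smooth, and we differentiate the latter expansion once. We treat both an interval started on the cycle and the stationary sequence of intervals. In the second case we use the premise, informal in the original, that the boundary does not keep trajectories away from the cycle. We verify this premise for the equation without reflection, and for reflection at a smooth boundary where the drift points strictly inward.
\end{abstract}

\section{Introduction}

A neuron has finitely many ion channels, and their fluctuations limit the precision of its spikes \cite{White}. The transitions between channel states are not equally responsible. Stochastic shielding \cite{SG,ST} exploits this fact by retaining the noise on only a few edges of the channel state graph. To choose these edges under current clamp, one needs to know how much timing variability each of them produces.

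Pu and Thomas \cite{PT} answered this question for Langevin models with one noise source per directed edge, such as their $14\times28$D Hodgkin-Huxley model \cite{PT20}. They time the oscillation by its returns to a mean--return-time (MRT) isochron \cite{SP,CLT}. Their Noise Decomposition Theorem assumes a linearly stable limit cycle and regular dependence on the noise variance $\epsilon$. It states that the inter-phase interval (IPI) has variance
\[
\sigma_\phi^2=\epsilon\sum_k\int_0^{\tbar_0}\E^\x\Big(\alpha_k(V(t))\,Q_{i(k)}(t)\,\big(\zeta_k^\intercal\Z(\X(t))\big)^2\Big)\,dt+O(\epsilon^2).
\]
Here $\alpha_kQ_{i(k)}$ is the flux along edge $k$, $\zeta_k$ is its stoichiometry vector, $\Z$ is the phase response, $\tbar_0$ is the deterministic period, and $\x$ lies on the cycle. Related leading-order expressions were obtained earlier by formal phase reduction \cite{Erm,Schl}.

The only proof we know is that of \cite{PT}. It expands the backward equations for the first two moments of the return time, combines them into a transport equation for the variance, splits the diffusion matrix by edges, and integrates with Dynkin's formula.

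We work with the return time $\tau$ itself. The MRT function $T_\epsilon$ has constant drift along trajectories, as noted for instance in \cite[eq.~(22)]{Hou}. Stopping its stochastic differential after one turn gives
\[
\tau-\E\tau=\sqrt\epsilon\sum_k\int_0^\tau\sqrt{\alpha_kQ_{i(k)}}\;\zeta_k^\intercal\nabla T_\epsilon\,dW_k .
\]
The Wiener processes $W_k$ are independent, so the variances add. This identity replaces the whole moment calculation.

It then remains to replace $\tau$ by $\tbar_0$, and the stationary starting point by $\x$, without enlarging the error. The justifications of these two replacements in \cite{PT} are incomplete (see \S\ref{sec:relation}), and we give a short argument for each. The second uses the asymptotic phase of a time-changed vector field, together with a condition, (B) below, that the boundary does not trap trajectories. No result of \cite{PT} is used.

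Section~\ref{sec:defs} fixes the notation. Section~\ref{sec:main} contains the assumptions, the theorem and its proof. Section~\ref{sec:disc} compares the argument with earlier work and records its limitations. The appendix verifies (B) in two settings. Numbered references to \cite{PT} are to the arXiv version of November 2020.

\section{Definitions, Notation and Terminology}\label{sec:defs}

\subsection{The Langevin Model}

The state $\X=(V,Q_1,\dots,Q_N)^\intercal$ consists of the voltage and the fractional occupancies of the channel states. We work in the affine space where the occupancies of each channel type sum to one. Edge $k\in\{1,\dots,K\}$ leads from state $i(k)$ to state $j(k)$. It has per capita rate $\alpha_k(v)\ge0$ and stoichiometry vector $\zeta_k=\mathbf e_{j(k)}-\mathbf e_{i(k)}$. The rates and the mean field $\F$ are smooth, as they are for Hodgkin-Huxley kinetics.

Following \cite[\S2.6]{PT}, the model is posed on a compact domain $\D$ with the topology of a cylinder, on which the occupancies are nonnegative. We take $\X$ to be a continuous strong Markov process in $\D$ satisfying
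\begin{equation}\label{eq:sde}
d\X=\F(\X)\,dt+\sqrt\epsilon\sum_{k=1}^K\G_k(\X)\,dW_k+d\Lambda ,
\end{equation}
where $\G_k$ is the $k$th column of the noise matrix $\G$. The reflection term $\Lambda$ is continuous and of finite variation. It changes only while $\X\in\partial\D$, and then in the direction $-\G\G^\intercal\n$, with $\n$ the outward normal. In \cite{PT} the equation is written without $\Lambda$, and reflection appears only through the boundary condition in \eqref{eq:mrt} below. We allow $\Lambda\equiv0$, so both readings are covered. The generator is
\[
\Ld f=\F\cdot\nabla f+\frac\epsilon2\sum_{ij}(\G\G^\intercal)_{ij}\,\partial^2_{ij}f .
\]
A superscript on $\E$ or $\Pr$ indicates the initial point or distribution.

\subsection{Asymptotic Phase and Phase Response}\label{sec:phase}

We use the classical isochron theorem \cite{Guck,HPS}, in the form stated in \cite[Theorem 2.1]{GPS}.
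\begin{quote}
\emph{If a $C^m$ vector field, $m\ge2$, has a linearly stable limit cycle of period $P$, then the basin of the cycle is open, and the asymptotic phase is a $C^m$ map from the basin to $\mathbb R/2\pi\mathbb Z$ that advances at rate $2\pi/P$ along every trajectory.}
\end{quote}
Let $\Phi_t$ be the flow of $\F$, and let $\gamma(t)$ be its limit cycle, with orbit $\Gamma$, period $\tbar_0$ and asymptotic phase $\phi$. The point of phase zero is $\x=\gamma(0)$. The phase response, in units of time, is $\Z=\frac{\tbar_0}{2\pi}\nabla\phi$. For each edge we define a smooth function on the basin by
\[
h_k(\y)=\alpha_k(v)\,q_{i(k)}\big(\zeta_k^\intercal\Z(\y)\big)^2,\qquad \y=(v,q_1,\dots,q_N)^\intercal .
\]

\subsection{Dynkin's Formula for Small Noise}

Let $\beta$ be the first time that $\X$ meets $\partial\D$. Let $f(s,\y)$ be a $C^2$ function and $\rho$ a bounded stopping time. If $\rho\le\beta$, or if $f$ vanishes near $\partial\D$, then $\Lambda$ contributes nothing to It\^o's formula, and
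\begin{equation}\label{eq:dynkin}
\E\big[f(\rho,\X(\rho))-f(0,\X(0))\big]=\E\int_0^\rho(\partial_sf+\F\cdot\nabla f)(s,\X(s))\,ds+O(\epsilon).
\end{equation}
The implied constant depends only on bounds for $\rho$, $\G$ and the second derivatives of $f$.

\subsection{Iso-phase Sections and Intervals}

Unwrap the cylinder, so that turns can be counted. The MRT function $T_\epsilon$ of \cite{CLT} is a $C^2$ function on the unwrapped domain that drops by a constant $\tbar_\epsilon>0$, the mean period, over each forward turn, and satisfies
\begin{equation}\label{eq:mrt}
\Ld T_\epsilon=-1,\qquad \n^\intercal\G\G^\intercal\nabla T_\epsilon\big|_{\partial\D}=0 .
\end{equation}
Its gradient is single valued and bounded on $\D$, and its level sets are the MRT isochrons. Without noise it is $T_0=\text{const}-\frac{\tbar_0}{2\pi}\phi$, so $\nabla T_0=-\Z$. Let $\mathcal S_0$ be the MRT isochron through $\x$.

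\begin{definition}
The \emph{inter-phase interval} is the time taken to reach the initial isochron one turn later:
\[
\tau=\inf\{t\ge0: T_\epsilon(\X(t))=T_\epsilon(\X(0))-\tbar_\epsilon\}.
\]
A \emph{stationary crossing distribution} is a law $\nu$ on $\mathcal S_0$ such that $\X(\tau)$ has law $\nu$ whenever $\X(0)$ does. The \emph{stationary IPI variance} $\sigma_\phi^2$ is the variance of $\tau$ under $\Pr^\nu$.
\end{definition}

\section{Noise Decomposition for Conductance-Based Models}\label{sec:main}

\subsection{Assumptions}

\begin{itemize}
\item[A1] The cycle $\Gamma$ is linearly stable, lies in the interior of $\D$, and winds once around it. Its basin contains $\D$.
\item[A2] The columns of $\G$ are $\G_k=\zeta_k\sqrt{\alpha_k(v)\,q_{i(k)}}$.
\item[A3] For small $\epsilon>0$ there exist a unique stationary distribution $p_\epsilon$, a stationary crossing distribution $\nu$, and an MRT function. Moreover
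\[
\tbar_\epsilon=\tbar_0+O(\epsilon),\qquad \nabla T_\epsilon=\nabla T_0+O(\epsilon)\quad\text{uniformly on }\D .
\]
\end{itemize}
We write $\langle f\rangle=\int f\,dp_\epsilon$.

\begin{remark}
These are the assumptions of \cite[\S3.1]{PT} with their conventions spelled out. The basin must contain $\D$ for $\Z(\X(t))$ to be defined, and $\nu$ must exist for the stationary moments in \cite[Definition 6]{PT} to be defined. Pu and Thomas assume expansions of $\tbar_\epsilon$, of $T_\epsilon$ and of the second moment function, and differentiate the last two twice, term by term. We need one derivative of the expansion of $T_\epsilon$, and nothing about the second moment.
\end{remark}

It is also a standing premise of \cite[\S\S2.5--2.6]{PT} that weakly perturbed trajectories stay near the cycle. To locate the stationary distribution, and for no other purpose, we use the following form of this premise.
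\begin{itemize}
\item[(B)] For each neighborhood $U$ of $\Gamma$ and each sufficiently large $t$,
\[
\liminf_{\epsilon\to0^+}\ \inf_{\y\in\D}\Pr^\y(\X(t)\in U)>0 .
\]
\end{itemize}
For the equation as written in \cite{PT}, with $\Lambda\equiv0$, condition (B) follows from A1. It also holds for reflection at a smooth boundary where $\F$ points strictly inward. Both facts are proved in Appendix~\ref{app}.

\subsection{Noise Decomposition Theorem}

The timing error injected by edge $k$ up to time $t$ is
\[
M_k(t)=\sqrt\epsilon\int_0^t(\G_k\cdot\nabla T_\epsilon)(\X(s))\,dW_k(s).
\]
For a given initial distribution, we call $\sigma_k^2=\E[M_k(\tau)^2]$ the contribution of edge $k$.

\begin{theorem}[Noise Decomposition Theorem of Pu and Thomas]\label{thm}
Assume A1--A3, and suppose that either
\begin{itemize}
\item[(a)] $\X(0)=\x$, or
\item[(b)] $\X(0)$ has law $\nu$, so that $\operatorname{Var}\tau=\sigma_\phi^2$, and (B) holds.
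\end{itemize}
Then $\operatorname{Var}\tau=\sum_k\sigma_k^2$, and for every edge $k$, as $\epsilon\to0^+$,
\begin{equation}\label{eq:main}
\sigma_k^2=\epsilon\int_0^{\tbar_0}\E^\x\Big(\alpha_k(V(t))\,Q_{i(k)}(t)\,\big(\zeta_k^\intercal\Z(\X(t))\big)^2\Big)\,dt+O(\epsilon^2).
\end{equation}
\end{theorem}

\begin{remark}
The calculation in \cite[\S3.3]{PT} concerns the variance in case (a), whereas $\sigma_\phi^2$ is defined there as in case (b). We therefore prove both.
\end{remark}

The proof rests on two lemmas. The first is exact and contains the decomposition. The second is a routine localization.

\begin{lemma}\label{lem:exact}
For every initial distribution, $\E\tau=\tbar_\epsilon$ and
\begin{equation}\label{eq:exact}
\operatorname{Var}\tau=\sum_k\sigma_k^2,\qquad \sigma_k^2=\epsilon\,\E\int_0^\tau(\G_k\cdot\nabla T_\epsilon)^2(\X(t))\,dt .
\end{equation}
Furthermore, for every bounded measurable $f$ on $\D$,
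\begin{equation}\label{eq:cycle}
\E^\nu\int_0^\tau f(\X(t))\,dt=\tbar_\epsilon\langle f\rangle .
\end{equation}
\end{lemma}

\begin{proof}
Apply It\^o's formula to $T_\epsilon$. By \eqref{eq:mrt} the drift is $-1$ and the reflection term vanishes, so
\begin{equation}\label{eq:ito}
t+T_\epsilon(\X(t))-T_\epsilon(\X(0))=\sum_kM_k(t).
\end{equation}
Each $M_k$ has a bounded integrand and is thus a martingale. Up to time $\tau$ the left side is at least $t-\tbar_\epsilon$. Hence $\E(t\wedge\tau)\le\tbar_\epsilon$ for all $t$, and $\E\tau<\infty$. We may therefore apply the It\^o isometry on $[0,\tau]$. The variables $M_k(\tau)$ are centered and uncorrelated, with the variances given in \eqref{eq:exact}. By \eqref{eq:ito} their sum is $\tau-\tbar_\epsilon$. This proves the first assertion.

Call the left side of \eqref{eq:cycle} $m(f)$, and put $f_s(\y)=\E^\y f(\X(s))$. The Markov property gives
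\[
m(f_s)=\E^\nu\int_s^{\tau+s}f(\X(t))\,dt=m(f)+\E^\nu\int_\tau^{\tau+s}f(\X(t))\,dt-\E^\nu\int_0^sf(\X(t))\,dt .
\]
The last two terms cancel, because $\X(\tau)$ and $\X(0)$ have the same law. So $m$ is an invariant measure of mass $\tbar_\epsilon$, and $m=\tbar_\epsilon\,p_\epsilon$.
\end{proof}

\begin{lemma}\label{lem:local}
Fix a sufficiently small $r>0$, and let $U=\{\y:\operatorname{dist}(\y,\Gamma)\le r\}$. For any fixed $t_1$, put $R=\sup_{t\le t_1}|\X(t)-\Phi_t(\X(0))|$. Then
\[
\Pr^\y(\beta\le t_1)=O(\epsilon)\quad\text{and}\quad\E^\y R^2=O(\epsilon),\qquad\text{uniformly in }\y\in U.
\]
If (B) holds, then also $p_\epsilon(\D\setminus U)=O(\epsilon)$.
\end{lemma}

\begin{proof}
By stability, the deterministic orbits starting in $U$ keep a distance at least $\delta>0$ from $\partial\D$. Let $R'$ be the supremum defining $R$, restricted to $t\le t_1\wedge\beta$. There is no reflection before $\beta$, so Gronwall's inequality gives
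\[
R'\le C\sqrt\epsilon\,\sup_{t\le t_1}\Big|\int_0^t\G(\X)\,d\mathbf W\Big| ,
\]
and Doob's inequality gives $\E^\y R'^2=O(\epsilon)$. If $\beta\le t_1$ then $R'\ge\delta$, so this event has probability $O(\epsilon)$. Outside it $R=R'$, and $R$ is bounded. Hence $\E^\y R^2=O(\epsilon)$.

Under (B), choose $t_1$ so large that $\Phi_{t_1}(U)$ lies within $r/2$ of $\Gamma$, and that $\Pr^\y(\X(t_1)\in U)\ge c>0$ for all $\y\in\D$ and all small $\epsilon$. The stationary process is as likely to enter $U$ as to leave it, so
\begin{align*}
c\,p_\epsilon(\D\setminus U)&\le\Pr^{p_\epsilon}\big(\X(0)\notin U,\ \X(t_1)\in U\big)\\
&=\Pr^{p_\epsilon}\big(\X(0)\in U,\ \X(t_1)\notin U\big)\le\sup_{\y\in U}\Pr^\y(R>r/2)=O(\epsilon).\qedhere
\end{align*}
\end{proof}

\subsection{Proof of Theorem \ref{thm}}

\begin{proof}
Additivity is part of Lemma~\ref{lem:exact}. Fix $k$, write $h=h_k$, and let $H=\int_0^{\tbar_0}h(\gamma(t))\,dt$. By A2 and A3, $(\G_k\cdot\nabla T_\epsilon)^2=h+O(\epsilon)$ uniformly on $\D$. Thus \eqref{eq:exact} becomes
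\begin{equation}\label{eq:reduced}
\sigma_k^2=\epsilon\,\E\int_0^\tau h(\X(t))\,dt+O(\epsilon^2).
\end{equation}
It suffices to show that three quantities equal $H+O(\epsilon)$: the integral in \eqref{eq:main}, and the expectation in \eqref{eq:reduced} in each of the cases (a) and (b).

\begin{enumerate}
\item \emph{The integral in \eqref{eq:main}.}
For $t\le\tbar_0$, the function $f(s,\y)=h(\Phi_{t-s}(\y))$ satisfies $\partial_sf+\F\cdot\nabla f=0$. Apply \eqref{eq:dynkin} with $\rho=t\wedge\beta$. By Lemma~\ref{lem:local}, $\rho=t$ outside an event of probability $O(\epsilon)$. Hence $\E^\x h(\X(t))=h(\gamma(t))+O(\epsilon)$, uniformly in $t\le\tbar_0$, and
\begin{equation}\label{eq:weak}
\int_0^{\tbar_0}\E^\x h(\X(t))\,dt=H+O(\epsilon).
\end{equation}

\item \emph{Case (a).}
Put $\eta=\tau-\tbar_0$. By Lemma~\ref{lem:exact} and A3, both $\E^\x\eta$ and $\E^\x\eta^2$ are $O(\epsilon)$. Take $t_1=2\tbar_0$ in Lemma~\ref{lem:local}. Then
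\[
|\X(t)-\x|\le R+C|t-\tbar_0|\qquad\text{for all }t\ge0 .
\]
For $t\le t_1$ this holds because $\gamma(\tbar_0)=\x$, and for $t>t_1$ because $\D$ is bounded. Since $h$ is Lipschitz on $\D$,
\[
\Big|\int_{\tbar_0}^\tau h(\X(t))\,dt-h(\x)\,\eta\Big|\le C'|\eta|\,(R+|\eta|)\le2C'(R^2+\eta^2).
\]
Taking expectations gives $\E^\x\int_{\tbar_0}^\tau h(\X(t))\,dt=O(\epsilon)$. Adding \eqref{eq:weak} settles this case.

\item \emph{Case (b).}
Since $h\ge0$ on $\D$, the vector field $\F/(1+h)$ has the same orbits and the same Poincar\'e map as $\F$. So $\Gamma$ is a linearly stable cycle for it too, now with period $\tbar_0+H$. Let $\psi$ be its asymptotic phase (\S\ref{sec:phase}). Near $\Gamma$,
\[
\F\cdot\nabla\psi=\frac{2\pi(1+h)}{\tbar_0+H},\qquad\F\cdot\nabla\phi=\frac{2\pi}{\tbar_0}.
\]
Both phases gain $2\pi$ around $\Gamma$. Therefore $u=\frac{\tbar_0+H}{2\pi}(\psi-\phi)$ has a smooth, single-valued real branch on a tube around $\Gamma$, and
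\begin{equation}\label{eq:corrector}
\F\cdot\nabla u=h-H/\tbar_0 .
\end{equation}
Choose $U$ in Lemma~\ref{lem:local} inside this tube. Multiply $u$ by a smooth cutoff that equals one near $U$ and is supported in the tube, away from $\partial\D$. For the stationary process and $\rho=1$, formula \eqref{eq:dynkin} gives $\langle\F\cdot\nabla u\rangle=O(\epsilon)$. Equation \eqref{eq:corrector} still holds on $U$, both of its sides are bounded on $\D$, and $p_\epsilon(\D\setminus U)=O(\epsilon)$. Hence $\langle h\rangle=H/\tbar_0+O(\epsilon)$, and \eqref{eq:cycle} yields
\[
\E^\nu\int_0^\tau h(\X(t))\,dt=\tbar_\epsilon\langle h\rangle=H+O(\epsilon).\qedhere
\]
\end{enumerate}
\end{proof}

Pu and Thomas also give the decomposition as a stationary average \cite[Corollary 1]{PT}. That form needs only Lemma~\ref{lem:exact}, and in particular does not need (B).

\begin{corollary}\label{cor}
Under A1--A3,
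\[
\sigma_\phi^2=\epsilon\,\tbar_\epsilon\sum_k\big\langle\alpha_k\,q_{i(k)}(\zeta_k^\intercal\nabla T_\epsilon)^2\big\rangle
=\epsilon\,\tbar_0\sum_k\big\langle\alpha_k\,q_{i(k)}(\zeta_k^\intercal\Z)^2\big\rangle+O(\epsilon^2).
\]
\end{corollary}

\begin{proof}
Insert \eqref{eq:cycle} into \eqref{eq:exact} for the first equality, and use A3 for the second.
\end{proof}

\begin{remark}
The first equality is exact and makes no reference to $\mathcal S_0$. So all MRT isochrons that carry a stationary crossing distribution give the same IPI variance.
\end{remark}

\section{Discussion}\label{sec:disc}

The contributions of the edges add because they are variances of orthogonal martingales. Small noise is needed only to express them through the deterministic phase response. The proof also shows that, in both cases of Theorem~\ref{thm},
\[
\sigma_k^2=\epsilon\int_0^{\tbar_0}h_k(\gamma(t))\,dt+O(\epsilon^2).
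\]
This is the ``limit cycle prediction'' tested numerically in \cite[\S4]{PT}.

\subsection{Relation to Other Methods}\label{sec:relation}

The theorem and its setting are due to Pu and Thomas. They reach \eqref{eq:reduced}, summed over edges, through their Lemmas 2 and 3, the first two steps of their proof, and half of the third. Here it follows from the first paragraph of the proof of Lemma~\ref{lem:exact}. The rest of our argument addresses two points that their proof leaves unjustified.

First, they bound $|\E\int_{\tbar_0}^\tau h_k\,dt|$ by a constant times $|\E(\tau-\tbar_0)|$, on the ground that $h_k$ is bounded. Boundedness gives only a multiple of $\E|\tau-\tbar_0|=O(\sqrt\epsilon)$, and hence an error $O(\epsilon^{3/2})$ in the theorem. Step 2 supplies the missing cancellation.

Second, they pass to the stationary variance by asserting that the variance is constant along an isochron to first order. For a starting point $\y$ near $\Gamma$, however, Lemmas \ref{lem:exact} and \ref{lem:local} give the first-order coefficient $\sum_k\int_0^{\tbar_0}h_k(\Phi_t(\y))\,dt$, which can depend on $\y$. Compare \cite{HTL}, where lines of constant return-time variance are shown to differ in general from MRT isochrons. Step 3 avoids this assertion.

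The closest precursor of Lemma~\ref{lem:exact} is the equation for the MRT phase in \cite{Hou}, which is \eqref{eq:ito} in differential form; see also \cite{PLT}. The vanishing of serial correlations between IPIs, found in \cite{Holz}, reflects the same martingale. Giacomin, Poquet and Shapira \cite{GPS} apply It\^o's formula to the deterministic phase. They obtain the same cycle integral for phase diffusion over long times, rather than for a single interval.

The tools are classical. Computing a variance by optional stopping is the idea of Wald's second identity. Formula \eqref{eq:cycle} is the cycle representation of an invariant measure \cite{Khas}, and the Gronwall estimate is as in \cite[Chapter 2]{FW}. Step 3 combines the use of a Poisson equation to compare stationary averages \cite{MST} with the familiar link between time changes and equations such as \eqref{eq:corrector} \cite{KH}.

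\subsection{Limitations}

As in \cite{PT}, the existence of the process and the statements in A1 and A3 are assumed. We have not verified them for the Hodgkin-Huxley model. For a reflecting domain with corners, or one on whose boundary the drift is not strictly inward, (B) remains a hypothesis of case (b). Case (a) and Corollary~\ref{cor} do not depend on it. Finally, the theorem concerns returns to an isochron, and we make no claim about intervals defined by a voltage threshold.

\appendix
\section{Verification of Condition (B)}\label{app}

\begin{lemma}
Under A1 and A2, condition (B) holds if (i) $\Lambda\equiv0$, or (ii) $\partial\D$ is smooth and $\F\cdot\n<0$ on it.
\end{lemma}

\begin{proof}
The set $\D$ is a compact subset of the basin, so $\operatorname{dist}(\Phi_t(\y),\Gamma)\to0$ uniformly in $\y\in\D$ as $t\to\infty$.

(i) The Gronwall estimate in Lemma~\ref{lem:local} needs no stopping. For fixed $t$ it gives $\E^\y|\X(t)-\Phi_t(\y)|^2=O(\epsilon)$ uniformly on $\D$. So for each large $t$, the probability in (B) tends to one uniformly.

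(ii) Take a smooth function $b$ that is positive in the interior of $\D$, with $b=0$ and $\nabla b=-\n$ on the boundary. By compactness there are $c,C>0$ with $\F\cdot\nabla b+Cb\ge2c$ on $\D$. Thus $\Ld b+Cb\ge c$ for small $\epsilon$. Also $\nabla b\cdot d\Lambda\ge0$, since $\n^\intercal\G\G^\intercal\n\ge0$. It\^o's formula for $e^{Ct}b(\X(t))$ now gives $\E^\y b(\X(1))\ge2\delta$, where $\delta=ce^{-C}/2$. Therefore
\[
\Pr^\y\big(b(\X(1))\ge\delta\big)\ge\delta/\max_{\D}b\qquad\text{for all }\y\in\D .
\]
Deterministic orbits starting in $\{b\ge\delta\}$ keep $b\ge\min(\delta,2c/C)$, so they stay away from the boundary. The first paragraph of the proof of Lemma~\ref{lem:local} thus applies to these starting points. For any neighborhood $U$ of $\Gamma$ and each large $t$, it gives $\Pr^\y(\X(t-1)\in U)\to1$ uniformly on $\{b\ge\delta\}$. The Markov property at time $1$ yields (B).
\end{proof}

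\end{document}
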